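# SHARP LIMITS ON ACCELERATION BY CUTS IN THE HYBRID METHOD FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the hybrid method of Kim and Xu can be accelerated by additional cuts. The domain is a bounded convex set in a Hilbert space, the numbers $\kappa_n=k_n^2-1$ are positive and nonincreasing, and progress is measured by distance from the initial point. We allow any number of cuts with the usual slack, provided their base points are not nearly a diameter away from the region containing the iterates. For every asymptotically nonexpansive mapping, $2N$ steps of the Kim–Xu method match $n$ steps of any such process, up to an error tending to zero, once $N/\sqrt{\kappa_N+1/N}$ exceeds a constant multiple of $n/\kappa_n$. Over all mappings and admissible parameters this threshold is sharp up to a constant. A corresponding threshold holds for semigroups, and is sharp when $\inf n\kappa_n>0$. For semigroups with averaging times $n+1$ and constant parameters, the extra cut of Liu, Wang and Su gains at most a constant factor in the number of steps at each fixed accuracy.

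AMS Mathematics Subject Classification: 47H09, 47H20, 47J25.

*Key words and phrases*: Hybrid method, Ishikawa iteration, Lower bound, Asymptotically nonexpansive mapping, Asymptotically nonexpansive semigroup.

## 1. Introduction and Preliminaries

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space. A mapping $T:C\to C$ is *asymptotically nonexpansive* [4] if $T^n$ is $k_n$-Lipschitzian, where $1\le k_n\to1$. A semigroup $\{T(t):t\ge0\}$ on $C$ with continuous orbits is *asymptotically nonexpansive* if $T(t)$ is $L(t)$-Lipschitzian, where $L$ is bounded and nonincreasing on $(0,\infty)$ with limit $1$. In both cases the set $F$ of (common) fixed points is nonempty, closed and convex. We fix $x_0\in C$ and put $p=P_Fx_0$ and $d=\|x_0-p\|$, where $P$ denotes metric projection.

For a mapping, put $S_n=T^n$ and $K=k_0=k_1$. For a semigroup, take $0<t_0\le t_1\le\cdots\to\infty$ and put
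$$S_nx=\frac1{t_n}\int_0^{t_n}T(s)x\,ds,\qquad k_n=\frac1{t_n}\int_0^{t_n}L(s)\,ds,\qquad K=\sup L.$$
In either case write
$$\kappa_n=k_n^2-1,\qquad \varepsilon_N=\sqrt{\kappa_N+1/N}.$$
We scale so that $\operatorname{diam}C\le1$, and replace the factor $(\operatorname{diam}C)^2$ in the slack terms of [6,7] by $1$. The original methods correspond to $\operatorname{diam}C=1$.

The hybrid method goes back to Haugazeau [5], and to Nakajo and Takahashi [8] for nonexpansive mappings and semigroups. Kim and Xu [6] proved that, if $0\le\alpha_n\le a<1$, the following process converges strongly to $p$:
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nx_n,\\ C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+(1-\alpha_n)\kappa_n\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.1}$$
Liu, Wang and Su [7] added an Ishikawa step and a second cut:
$$\begin{cases}z_n=\beta_nx_n+(1-\beta_n)S_nx_n,\\ y_n=\alpha_nx_n+(1-\alpha_n)S_nz_n,\\ C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\ D_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\phi_n\},\\ x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_0.\end{cases}\tag{1.2}$$
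Here $\alpha_n,\beta_n\in[0,1]$, $\phi_n=(1-\beta_n)\kappa_n$ and $\theta_n=(1-\alpha_n)(\kappa_n+k_n^2\phi_n)$. The choice $\beta_n=1$ gives (1.1).

It is asserted in [7] that the additional set makes (1.2) faster than (1.1). This is not always so. For $Tx=-x$ on $[-\frac12,\frac12]$, with $k_n=1$, $\alpha_n=0$ and $\beta_n=\frac12$, process (1.1) gives $x_2=0$, while (1.2) only halves $x_n$ at each odd step.

The question remains how much extra cuts can gain. Pang [9] obtained upper and lower bounds for the rate of Haugazeau's algorithm for convex constraints, and hybrid algorithms have been compared numerically, for example in [3]. We know of no earlier bound, valid for each individual mapping, on the gain from additional cuts.

We assume throughout that

**(A)** $\{\kappa_n\}$ is positive and nonincreasing, and $d\le\rho$ for a fixed $\rho<1$.

For a semigroup the first condition just says that $L\not\equiv1$. Put
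$$B=\{x\in C:\langle x-x_0,x-p\rangle\le0\},\qquad Y=\{y\in C:\|y-x\|\le\rho\text{ for all }x\in B\}.$$
The set $B$ lies in the ball with diameter $[x_0,p]$, so $B\subset Y$. If $\operatorname{diam}C\le\rho$, then $Y=C$.

A *quadratic with centre* $z\in C$ is a function $\psi(y)=\|y-z\|^2+V$ with $V\ge0$. Both $\psi$ and $\sqrt\psi$ are convex. An average of functions $\|y-v\|^2$, $v\in C$, is a quadratic centred at the average of the points $v$, and is at most $1$ on $C$.

**Definition.** Let $Z_n$ be the set of centres of quadratics $\psi$ such that
$$\psi\le1\text{ on }Y,\qquad \psi(S_my)\le k_m^2\psi(y)\quad(y\in C,\ m\le n).$$
A *cutting process* is a sequence $w_0=x_0$, $w_{n+1}=P_{E_n}x_0$, where $E_n$ is any closed convex set containing $Z_n$.

These two properties of $\|\cdot-p\|^2$ are the ones used to derive the slack terms above. We have $p\in Z_{n+1}\subset Z_n$, and $Z_n$ lies in every *standard cut*
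$$\{z\in C:\|S_my-z\|^2\le\|y-z\|^2+\kappa_m\},\qquad y\in Y,\ m\le n.\tag{1.3}$$
A cutting process may therefore use infinitely many standard cuts at each step, and may keep all earlier cuts, as the shrinking projection method [12] does. Since $p\in E_n$,
$$(d-\|w_n-x_0\|)^2\le\|w_n-p\|^2\le d^2-\|w_n-x_0\|^2.\tag{1.4}$$
We accordingly measure progress by $\|w_n-x_0\|$.

Under (A), Theorem 2.2 shows that $2N$ steps of (1.1) catch up with $n$ steps of any cutting process, to within $O(\varepsilon_N^{1/6})$, when $N/\varepsilon_N$ is a large multiple of $n/\kappa_n$. Theorem 2.3 shows that this threshold is sharp: for all parameters if $\inf n\kappa_n>0$, and for suitable parameters in general. For $\kappa_n\asymp1/n$ the threshold is $N\asymp n^{4/3}$. Section 3 treats semigroups, where we also prove a much smaller bound for the gain from the particular cut in (1.2).

We put $\gamma=(1-\rho^2)/2$ and $\Delta_n=\|x_{n+1}-x_n\|$. The letter $M$ denotes constants depending only on $a,\rho,K$, which may change from line to line.

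**Lemma 1.1.** *The sequence (1.2) is a cutting process. It lies in $B$, the numbers $\|x_n-x_0\|$ are nondecreasing, and $\sum\Delta_n^2\le1$. If $\alpha_n\le a<1$, then*
$$\|S_nx_n-x_n\|\le M(\Delta_n+\sqrt{\kappa_n}).$$

*Proof.* Suppose $Z_n\subset Q_n$, as holds for $n=0$. Then $p\in Q_n$, which means $x_n\in B$. For $\psi$ as in the definition of $Z_n$, convexity and $\psi(x_n)\le1$ give
$$\psi(z_n)\le\psi(x_n)+\phi_n,\qquad \psi(y_n)\le\alpha_n\psi(x_n)+(1-\alpha_n)k_n^2\psi(z_n)\le\psi(x_n)+\theta_n.$$
Hence $Z_{n+1}\subset Z_n\subset C_n\cap D_n\cap Q_n\subset Q_{n+1}$, and the induction continues. Since $x_{n+1}\in Q_n$, we have $\Delta_n^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2$.

Finally, $x_{n+1}\in C_n\cap D_n$ gives
$$\|y_n-x_n\|\le2\Delta_n+\sqrt{\theta_n},\qquad \|z_n-x_n\|\le2\Delta_n+\sqrt{\phi_n}.$$
The last assertion follows from $\|S_nx_n-x_n\|\le K\|z_n-x_n\|+\|y_n-x_n\|/(1-a)$. □

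**Lemma 1.2.** *Let $\psi$ be a quadratic with centre $z$ and $\psi\le1-\gamma$ on $Y$. Suppose that $\psi(S_my)\le k_m^2(\psi(y)+e)$ for $y\in C$ and $m\le n$, where $0\le K^2e\le\gamma\kappa_n$. Then $\|w_{n+1}-x_0\|\le\|z-x_0\|$ for every cutting process.*

*Proof.* Since $k_m^2e+\gamma\le k_m^2\gamma$, the quadratic $\psi+\gamma$ shows that $z\in Z_n$. □

## 2. Acceleration for asymptotically nonexpansive mappings

We shall build a quadratic by averaging squared distances along orbits, as in the proof of Baillon's ergodic theorem [1]. The difficulty is that $x$ can be nearly fixed by both $T$ and $T^m$ and yet be far from the mean of its orbit, as for a rotation through $2\pi/m$. The following lemma shows that these deviations cancel when many periods are used.

**Lemma 2.1.** *Let $I$ be a set of at least $N/2$ integers in $[N,2N)$, and let $\kappa_N\le h\le1$. Suppose that points $x_m\in C$ satisfy*
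$$\|T^mx_m-x_m\|\le h,\qquad\|Tx_m-x_m\|\le h\qquad(m\in I).$$
*Put $c_m=\frac1m\sum_{r=0}^{m-1}T^{m+r}x_m$. Then*
$$\Big\|\frac1{|I|}\sum_{m\in I}(x_m-c_m)\Big\|\le Mh^{1/6}.$$

*Proof.* Put $v_m(r)=T^{m+r}x_m$ for $0\le r<m$, and extend $v_m$ to $\mathbb Z$ with period $m$. Since $\|T^{l+m}x_m-T^lx_m\|\le Kh$ for all $l\ge0$,
$$\|T^lv_m(r)-v_m(r+l)\|\le(1+l/N)Kh.\tag{2.1}$$
Also $\|Tv_m(r)-v_m(r)\|\le Kh$. Thus $f_m=v_m-c_m$ has mean zero and satisfies
$$\|f_m(r)\|\le1,\qquad\|f_m(r+1)-f_m(r)\|\le3Kh.\tag{2.2}$$

Let $J=\lceil h^{-2/3}\rceil$. Fix $m,m'\in I$ and put $G(r,s)=\|v_m(r)-v_{m'}(s)\|^2$. By (2.1) and $\kappa_N\le h$,
$$G(r+l,s+l)\le G(r,s)+MJh\qquad(N\le l\le2(J+1)N).\tag{2.3}$$
Let a dot denote the mean over a period in that variable. The range of $l$ contains all residues modulo $m$ and modulo $m'$. Averaging (2.3) therefore shows that every $G(r,\cdot)$ and every $G(\cdot,s)$ is within $MJh$ of $G(\cdot,\cdot)$. Combining this and (2.3) with the identity
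$$2\langle f_m(r),f_{m'}(s)\rangle=G(r,\cdot)+G(\cdot,s)-G(r,s)-G(\cdot,\cdot),$$
we get, for the same range of $l$,
$$\langle f_m(0),f_{m'}(0)\rangle\le\langle f_m(l),f_{m'}(l)\rangle+MJh.$$
Average over $l=r+jm'$ with $0\le r<m$ and $1\le j\le J$. Since $f_{m'}(l)=f_{m'}(r)$, the Cauchy–Schwarz inequality gives
$$\langle f_m(0),f_{m'}(0)\rangle\le W_m(m')^{1/2}+MJh,\tag{2.4}$$
where
$$W_m(q)=\frac1m\sum_{r=0}^{m-1}\Big\|\frac1J\sum_{j=1}^Jf_m(r+jq)\Big\|^2.$$

Expand the square and average over $q$ modulo $m$. The terms with $j=j'$ contribute at most $1/J$. For $j\ne j'$, put $g=\gcd(|j-j'|,m)\le J$, and let $f_m^g(r)$ be the mean of $f_m$ on the coset $r+g\mathbb Z$ modulo $m$. The corresponding term is $J^{-2}$ times
$$\frac1m\sum_r\langle f_m(r),f_m^g(r)\rangle=\frac1m\sum_r\|f_m^g(r)\|^2.$$
The function $f_m^g$ has period $g$ and mean zero, and satisfies (2.2). Hence $\|f_m^g(r)\|\le3KJh$.

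The elements of $I$ are distinct modulo $m$, and $m\le4|I|$. It follows that
$$\frac1{|I|}\sum_{m'\in I}W_m(m')\le4\Big(\frac1J+9K^2J^2h^2\Big).$$
Averaging (2.4) over $m,m'\in I$ now gives
$$\Big\|\frac1{|I|}\sum_{m\in I}f_m(0)\Big\|^2\le M(J^{-1/2}+Jh)\le Mh^{1/3}.$$
Since $\|v_m(0)-x_m\|\le h$, the lemma follows. □

**Theorem 2.2.** *Let $T$ be asymptotically nonexpansive and assume (A). Let $\{x_n\}$ be generated by (1.1) or (1.2), with $\alpha_n\le a<1$. There is $M=M(a,\rho,K)$ such that, if $N\ge n\ge1$ and*
$$\frac N{\varepsilon_N}\ge M\frac n{\kappa_n},\tag{2.5}$$
*then every cutting process satisfies*
$$\|w_{n+1}-x_0\|\le\|x_{2N}-x_0\|+M\varepsilon_N^{1/6}.$$
*In particular, $\|w_{n+1}-p\|\ge\frac12\|x_{2N}-p\|^2-M\varepsilon_N^{1/6}$.*

*Proof.* Since $\|w_{n+1}-x_0\|\le1$, we may assume that $\varepsilon_N$ is small. Let $I$ consist of the $m\in[N,2N)$ with $\Delta_m^2+\Delta_{m+1}^2\le4/N$. By Lemma 1.1, $|I|\ge N/2$. We also have
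$$\|Tx_m-x_m\|\le K\|T^mx_m-x_m\|+(K+1)\Delta_m+\|T^{m+1}x_{m+1}-x_{m+1}\|.$$
So Lemma 2.1 applies with $h$ a constant multiple of $\varepsilon_N$. In its notation, define
$$\psi(y)=\frac1{|I|}\sum_{m\in I}\frac1m\sum_{r=0}^{m-1}\|y-v_m(r)\|^2.$$
Let $z$ be the centre of $\psi$, and $\bar x$ the mean of the $x_m$, $m\in I$. Then $\|z-\bar x\|\le M\varepsilon_N^{1/6}$ and $\|\bar x-x_0\|\le\|x_{2N}-x_0\|$.

The function $\psi(y)-|I|^{-1}\sum_{m\in I}\|y-x_m\|^2$ is affine with gradient $2(\bar x-z)$. At $p$ it is at most $\kappa_N$, because $\|v_m(r)-p\|\le k_N\|x_m-p\|$. Since $x_m\in B$, we obtain
$$\psi\le\rho^2+\kappa_N+M\varepsilon_N^{1/6}\le1-\gamma\quad\text{on }Y.$$

For $i\le n$ and $0\le r<m$ we have $\|T^iy-v_m(r)\|\le k_i\|y-T^{m+r-i}x_m\|$. The point $T^{m+r-i}x_m$ equals $v_m(r-i)$ if $r\ge i$, and is within $Kh$ of it otherwise. Therefore
$$\psi(T^iy)\le k_i^2\big(\psi(y)+2Khn/N\big).$$
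By (2.5), Lemma 1.2 applies and gives the first assertion. The second follows from (1.4). □

We now show that one well-placed cut attains this threshold.

**Theorem 2.3.** *Let $\{\kappa_m\}$ be any positive nonincreasing null sequence, and let $n\ge1$ satisfy $\kappa_n\le1/32$. In each case below there are a set $C$ of diameter $1$, a nonexpansive $T:C\to C$ and a point $x_0$, satisfying (A) with $\rho=3/4$, such that adding one standard cut to (1.1) at step $n$ gives $\|w_{n+1}-x_0\|\ge1/4$, and the following holds.*

(i) *If $N/\sqrt{\kappa_N}\le n/(8\kappa_n)$, then (1.1) and (1.2) give $x_N=x_0$ for all choices of the parameters.*

(ii) *If $n\ge n_0$ and $N^{3/2}\le n/(100\kappa_n)$, then (1.1) gives $\|x_N-x_0\|\le1/8$ for some sequence $\alpha_m\in[0,a]$. Here $n_0$ and $a<1$ are absolute constants.*

*Proof.* Put $\omega=4\kappa_n/n$ and $g_m=m\omega$.

(i) Take $C=[0,1]$, $x_0=0$ and $T\xi=\min\{\xi+\omega,1/2\}$. For $y=3/8\in B$ we have $T^ny=y+4\kappa_n$, so the cut (1.3) with $m=n$ forces $z\ge1/4$.

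If $x_m=0$ in (1.2), then $|z_m|\le(1-\beta_m)g_m$ and $|y_m|\le2(1-\alpha_m)g_m$. For $m\le N$ we have $2g_m\le\sqrt{\kappa_m}$. Thus $0\in C_m\cap D_m$, and $x_{m+1}=0$.

(ii) Let $\delta>0$ be a small absolute constant, $\lambda=\delta^2/100$, $a=1-\lambda$ and $n_0\ge\delta^{-3}$. Let $m_1$ be the first $m$ with $\kappa_m<2\lambda g_m^2$. Then $m_1>n$, so $g_{m+1}/g_m=1+O(\delta^3)$ for $m\ge m_1$. Put $\eta_*=\delta g_{m_1}$ if $m_1\le N$, and $\eta_*=0$ otherwise. Take
$$C=[0,\tfrac45]\times[-\tfrac3{10},\tfrac3{10}],\qquad x_0=0,\qquad T(\xi,\eta)=(\min\{\xi+\omega,\tfrac12\},\eta_*).$$
Note that $g_N\le1/25$. The cut based at $(3/8,\eta_*)\in Y$ works as in (i).

For $m<m_1$ choose $\alpha_m=a$. Then $\lambda\|T^m0\|^2\le2\lambda g_{m_1-1}^2\le\kappa_m$, so the iterates stay at $0$. We may therefore assume $m_1<N$.

For $m_1\le m\le N$, as long as $x_m=(\xi_m,\eta_m)$ has norm at most $1/8$, we have
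$$u_m:=T^mx_m-x_m=(g_m,\eta_*-\eta_m).$$
The set $C_m$ is given by
$$2\langle u_m,z-x_m\rangle\ge\mu_m\|u_m\|^2,\qquad\mu_m=1-\alpha_m-\kappa_m/\|u_m\|^2.$$
Since $\kappa_m/\|u_m\|^2\le2\lambda$, every value $\mu_m\in[\lambda,4/5]$ is obtained from some $\alpha_m\in[0,a]$. We compute the projections in the plane, and check at the end that they lie in $C$.

For the first five steps take $\mu_m=4/5$. In these steps the projection of $0$ onto the half-plane of $C_m$ is $(\langle u_m,x_m\rangle/\|u_m\|^2+2/5)u_m$. It satisfies the inequality of $Q_m$ for small $\delta$, so it is $x_{m+1}$. Inductively, $\xi_{m_1+j}=(2j/5+O(\delta^2))g_{m_1}$, and the slopes $s_j$ of $u_{m_1+j}$ satisfy
$$s_0=\delta,\qquad s_j=\delta-\tfrac{2j}5s_{j-1}+O(\delta^3)\quad(1\le j\le5).$$
This gives $s_4=0.3984\delta+O(\delta^3)$ and $s_5=0.2032\delta+O(\delta^3)$. Hence, with a fixed angle $\vartheta=0.1952\delta+O(\delta^3)$, the following holds at $m=m_1+5$:
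$$\xi_m>0,\qquad\|x_m\|\ge\tfrac32g_m,\qquad\angle(x_m,u_m)=\vartheta.\tag{2.6}$$

We show that (2.6) can be maintained. Under (2.6), both $x_m$ and $u_m$ have slope $O(\delta)$. Indeed, their slopes have opposite signs unless $0\le\eta_m\le\eta_*$, and in that case $u_m$ has slope in $[0,\delta]$.

Put $R=\|x_m\|$, and let $e\perp x_m$ be the unit vector with $\langle e,u_m\rangle>0$. For $0\le t\le3\vartheta g_m$ consider $x'=x_m+te$. The signed angle from $x'$ to $T^{m+1}x'-x'$, oriented from $x_m$ towards $u_m$, is
$$\vartheta-t(1/R+1/g_m)+O(\delta^3).$$
By continuity it equals $-\vartheta$ for some $t$. Since $R\ge\frac32g_m$, this $t$ satisfies $t\ge\vartheta g_m$ and $t/R\le\frac45\vartheta+O(\delta^3)<\tan\vartheta$. Choose
$$\mu_m=2t\sin\vartheta/\|u_m\|\in[\vartheta^2,6\vartheta^2]\subset[\lambda,\tfrac45].$$
Then $x'$ lies on the boundary lines of both $C_m$ and $Q_m$, and
$$x'=\Big(1-\frac{t\cot\vartheta}R\Big)x_m+\frac t{\|u_m\|\sin\vartheta}u_m$$
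is a nonnegative combination of their inner normals. So $x_{m+1}=x'$. Also $\|x_{m+1}\|^2=R^2+t^2\ge\frac94g_{m+1}^2$, which restores (2.6).

Since $t\le g_m$ at each of these steps, for all $m\le N$ we have
$$\|x_m\|^2\le(5+N)g_N^2\le6N^3\omega^2<1/64.$$
Thus the computed points lie in $C$ and have norm at most $1/8$. □

**Remark.** If $N/\varepsilon_N\le n/(150\kappa_n)$ and $n$ is large, then (i) or (ii) applies. Also, (2.5) with $M\ge K$ forces $N\ge n$. So the required $N$ is determined up to a constant factor. For $\kappa_n\asymp n^{-\nu}$ it is
$$N\asymp n^{(2+2\nu)/(2+\min\{\nu,1\})},$$
and for $\kappa_n\asymp1/\log n$ it is $N\asymp n\sqrt{\log n}$. If $\inf n\kappa_n>0$, case (i) alone gives sharpness.

The examples can be modified so that each $k_m$ is the best Lipschitz constant of $T^m$. Let $W$ be the forward shift on $\ell^2$ with weights $k_1,k_2/k_1,k_3/k_2,\dots$, so that $\|W^m\|=k_m$ for $m\ge1$. Take the product of $T$ with $W$ on $\{v:\sup_{m\ge0}\|W^mv\|\le\epsilon\}$, start at $v=0$, and shorten the unused right end of $C$ to keep the diameter equal to $1$.

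## 3. Acceleration for asymptotically nonexpansive semigroups

In this section $S_n$ is the integral mean of a semigroup, and (A) is assumed. Since $L^2-1\le2K(L-1)$,
$$\frac1{t_n}\int_0^{t_n}(L(s)^2-1)\,ds\le K\kappa_n.\tag{3.1}$$
By Jensen's inequality for $\sqrt\psi$, any quadratic $\psi$ and any $e\ge0$ satisfy
$$\psi(T(s)y)\le L(s)^2(\psi(y)+e)\ \ (0<s\le t_n)\quad\Longrightarrow\quad\psi(S_ny)\le k_n^2(\psi(y)+e).\tag{3.2}$$

We need two lemmas. The first says that a single integral mean controls an orbit. For nonexpansive semigroups, results of this kind are due to Suzuki [10,11].

**Lemma 3.1.** *For $x\in C$ and $0\le s\le t_n$,*
$$\|T(s)x-x\|^2\le M(\|S_nx-x\|^2+\kappa_n).$$

*Proof.* Write $t=t_n$ and $g(s)=\|T(s)x-x\|\le1$. The variance identity and (3.1) give
$$\begin{aligned}\frac1t\int_0^tg^2-\|S_nx-x\|^2&=\frac1{t^2}\int_0^t\!\int_0^{t-r}\|T(s+r)x-T(s)x\|^2\,ds\,dr\\&\le\frac1{t^2}\int_0^t(t-r)g(r)^2\,dr+K\kappa_n.\end{aligned}$$
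Hence $t^{-2}\int_0^trg(r)^2dr\le\|S_nx-x\|^2+K\kappa_n$. For $s\le t/2$, square the inequality $g(s)\le Kg(r)+g(s+r)$ and average over $r\in[t/4,t/2]$. For the remaining $s$, use $g(s)\le(1+K)g(s/2)$. □

**Lemma 3.2.** *Let $\{x_n\}$ be generated by (1.2) with $\alpha_n\le a<1$. For every $N\ge1$ there is a quadratic $\psi_1$, at most $1$ on $C$ and with centre $z'$, such that*
$$\|z'-x_0\|\le\|x_{2N}-x_0\|+M\varepsilon_N,\qquad\psi_1\le\rho^2+M\varepsilon_N\text{ on }Y,$$
$$\psi_1(T(s)y)\le L(s)^2\big(\psi_1(y)+M\varepsilon_Ns/t_N\big)\qquad(y\in C,\ s>0).$$

*Proof.* Choose $m\in[N,2N)$ with $\Delta_m^2\le1/N$, and write $x=x_m$, $t=t_m$. By Lemmas 1.1 and 3.1, there is $h\le M\varepsilon_N$ such that $\|T(r+s)x-T(r)x\|\le h$ for $r\ge0$ and $0\le s\le t$. Put
$$\psi_1(y)=\frac1t\int_t^{2t}\|y-T(r)x\|^2dr.$$
The points averaged are within $2h$ of $x\in B$, which gives the first two estimates.

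If $s\le t$, then
$$\psi_1(T(s)y)\le\frac{L(s)^2}t\int_{t-s}^{2t-s}\|y-T(r)x\|^2dr\le L(s)^2(\psi_1(y)+2hs/t).$$
If $s>t$, then $\|T(r+s)x-T(r)x\|\le2hs/t$, and so $\psi_1(T(s)y)\le L(s)^2\psi_1(y)+4hs/t$. □

**Theorem 3.3.** *Assume (A), and let $\{x_n\}$ be generated by (1.1) or (1.2), with $\alpha_n\le a<1$. There is $M=M(a,\rho,K)$ such that, if $t_N/\varepsilon_N\ge Mt_n/\kappa_n$, then every cutting process satisfies*
$$\|w_{n+1}-x_0\|\le\|x_{2N}-x_0\|+M\varepsilon_N.$$
*Conversely, suppose that $\kappa_n\le1/64$ and $t_N/\sqrt{\kappa_N}\le t_n/(8\kappa_n)$. Then there is a nonexpansive semigroup on $[0,1]$ for which (1.2) gives $x_N=x_0=0$ for all parameters, while one additional standard cut gives $w_{n+1}\ge1/4$.*

*Proof.* We may assume that $\varepsilon_N$ is small. The first assertion then follows from Lemma 3.2, (3.2) and Lemma 1.2, with $e$ a constant multiple of $\varepsilon_Nt_n/t_N$.

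For the converse, take $T(s)\xi=\max\{\xi,\min\{\xi+\omega s,1/2\}\}$ with $\omega=8\kappa_n/t_n$. Then $S_n(3/8)=3/8+4\kappa_n$, and $|S_m\xi-\xi|\le\omega t_m/2\le\sqrt{\kappa_m}/2$ for $m\le N$. The proof of Theorem 2.3(i) applies. □

The cut in this example is based far ahead of the current iterate. The cuts of (1.2) are based at the iterate, and we now show that they gain much less.

**Theorem 3.4.** *Assume (A). Let $\{w_n\}$ be generated by (1.2) with parameters satisfying*
$$\beta_n\ge b,\qquad\alpha_n+1-\beta_n\ge b$$
*for some $b\in(0,1)$. Let $\{x_n\}$ be generated by (1.1), with the same $x_0$ and $\{t_n\}$ and with any parameters in $[0,a]$, $a<1$. Then, for all $n,N\ge1$,*
$$\|w_{n+1}-x_0\|^2\le\|x_{2N}-x_0\|^2+M\Big(\sqrt{\kappa_n}+\varepsilon_N+\frac{t_n\varepsilon_N}{t_N\sqrt{\kappa_n}}\Big),$$
*where $M$ depends only on $a,b,\rho,K$.*

*Proof.* Translate so that $x_0=0$. Put $\sigma=\sqrt{\kappa_n}$, which we may assume small. Let $t=\Lambda t_n$, where $\Lambda\ge2$ will be chosen in Step 3. Until then, the constants $M$ do not depend on $\Lambda$.

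Let $\pi$ be the probability measure $t^{-1}e^{-r/t}dr$ on $(0,\infty)$. Splitting at $t_n$, and using (3.1) and the monotonicity of $L$, we get
$$\int(L^2-1)\,d\pi\le2K\sigma^2.\tag{3.3}$$
Thus $Uy=\int T(r)y\,d\pi(r)$ is $(1+K\sigma^2)$-Lipschitzian, and $(1-\sigma)U$ is a strict contraction of $C$. As in Browder's construction [2], take its fixed point $x$. Put
$$z=Ux,\qquad\psi(y)=\int\|y-T(r)x\|^2d\pi(r).$$
Then $x=(1-\sigma)z$, and $\psi$ has centre $z$. For every $q$,
$$\|z-q\|^2-\|x-q\|^2=2\sigma\langle z,z-q\rangle-\sigma^2\|z\|^2.\tag{3.4}$$

*Step 1: $\psi\le1-\gamma$ on $B$.* By (3.3), $\|z-p\|^2\le\psi(p)\le\|x-p\|^2+2K\sigma^2$. So (3.4) gives $\langle z,z-p\rangle\le M\sigma$, that is, $\|z-p/2\|^2\le d^2/4+M\sigma$. Hence $\|y-x\|\le d+M\sqrt\sigma$ for $y\in B$.

The affine function $\psi(y)-\|y-x\|^2$ is at most $2K\sigma^2$ at $p$, and its gradient has norm at most $2\sigma$. Therefore $\psi\le\rho^2+M\sqrt\sigma\le1-\gamma$ on $B$.

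*Step 2: if $j\le n$, $\zeta\ge0$ and $\|T(s)y\|\le\|z\|+\zeta$ for $0\le s\le t_j$, then*
$$\psi(S_jy)\le k_j^2\psi(y)+\frac M\Lambda(\kappa_j+\zeta^2).\tag{3.5}$$

Put $e=2\kappa_j+\zeta^2$. Each point $y'$ of this part of the orbit satisfies
$$\|y'-x\|^2=\|y'-z\|^2+2\sigma\langle y'-z,z\rangle+\sigma^2\|z\|^2\le\psi(y')+e.$$
Splitting the integral that defines $\psi$ at $s$ gives
$$\psi(T(s)y)\le e^{-s/t}L(s)^2\psi(y)+\int_0^sL(r)^2\|T(s-r)y-x\|^2d\pi(r).$$
Let $\chi(s)=\max\{0,\psi(T(s)y)-\psi(y)\}$, and let $\bar\chi$ be its mean on $[0,t_j]$. The last integrand is at most $L(r)^2-1+\psi(y)+\chi(s-r)+e$. Hence, for $s\le t_j$,
$$\psi(T(s)y)\le L(s)^2\psi(y)+\Lambda^{-1}(K\kappa_j+\bar\chi+e).$$
Since $\psi(y)\le1$ and $\Lambda\ge2$, averaging gives $\bar\chi\le3K\kappa_j+e$. Substituting this and using (3.2) proves (3.5).

*Step 3: $\|w_{n+1}\|\le\|z\|$.* In this step the parameters, auxiliary points and sets are those of $\{w_j\}$. Suppose that $j\le n$ and $z\in Q_j$, as holds for $j=0$. Then $\|w_j\|\le\|z\|$. Write
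$$u=S_jw_j-w_j,\qquad v=S_jz_j-w_j.$$
By Lemma 3.1, the orbits of $w_j$ and $z_j$ up to time $t_j$ stay within $M(\|u\|+\sqrt{\kappa_j})$ of $w_j$. By (3.5), we can fix $\Lambda=\Lambda(b,\rho,K)$ so that, for $y=w_j$ and for $y=z_j$,
$$\psi(S_jy)\le k_j^2\psi(y)+\gamma\kappa_j+b'\|u\|^2,\qquad b'=\frac{b^2}{4K^2}.$$
Now use Step 1, the fact that $w_j\in B$, and the identity
$$\psi(\lambda y+(1-\lambda)y')=\lambda\psi(y)+(1-\lambda)\psi(y')-\lambda(1-\lambda)\|y-y'\|^2.$$
They give, in turn,
$$\psi(z_j)-\psi(w_j)\le\phi_j-\tfrac b2(1-\beta_j)\|u\|^2,$$
$$\psi(y_j)-\psi(w_j)\le\theta_j+(1-\alpha_j)\big[b'\|u\|^2-\alpha_j\|v\|^2-\tfrac b2(1-\beta_j)\|u\|^2\big].$$
The bracket is nonpositive if $1-\beta_j\ge b/2$. Otherwise $\alpha_j\ge b/2$, and it is again nonpositive, because $\|u\|\le\|v\|+K(1-\beta_j)\|u\|$ implies
$$\|u\|^2\le2K^2\big(\|v\|^2+(1-\beta_j)\|u\|^2\big).$$
So $z\in C_j\cap D_j\cap Q_j\subset Q_{j+1}$. By induction $z\in Q_{n+1}$, and $\|w_{n+1}\|\le\|z\|$.

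*Step 4.* Take $\psi_1$ and $z'$ from Lemma 3.2. By convexity and (3.3),
$$\psi_1(z)\le\int\psi_1(T(s)x)\,d\pi(s)\le\psi_1(x)+M\Big(\sigma^2+\frac{t_n\varepsilon_N}{t_N}\Big).$$
By (3.4) with $q=z'$,
$$\|z\|^2-\|z'\|^2\le2\langle z,z-z'\rangle\le M\Big(\sigma+\frac{t_n\varepsilon_N}{t_N\sigma}\Big).$$
Since $\|z'\|^2\le\|x_{2N}\|^2+M\varepsilon_N$, the theorem follows from Step 3. □

**Remark.** Theorem 3.4 covers all constant parameters allowed in [7] except $(\alpha,\beta)=(0,1)$, which is already an instance of (1.1).

Take $t_n=n+1$. Since $L\not\equiv1$, we have $\inf_{n\ge1}n\kappa_n>0$. So for every integer $q\ge1$,
$$\|w_{n+1}-x_0\|^2\le\|x_{2qn}-x_0\|^2+M'(1/q+\sqrt{\kappa_n}),$$
where $M'$ depends only on $a,b,\rho$ and $L$. At each fixed accuracy, and for large $n$, the extra cut of [7] therefore gains at most a constant factor in the number of steps. By Theorem 3.3, if $\int_0^\infty(L-1)<\infty$, the best cuts can make $n$ steps worth a number of Kim–Xu steps of exact order $n^{4/3}$.

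We do not know whether Theorem 3.4 has an analogue for the powers $T^n$, or whether Theorem 2.3(ii) holds with constant $\alpha_m$.
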